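# A short proof of convergence for gossip-like reactive power flow control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the randomized algorithm of Bolognani and Zampieri for minimizing a positive definite quadratic cost under one conservation constraint. Their convergence theorem says that, from every feasible initial state, the algorithm reaches the optimum in the limit almost surely, provided that the clusters of agents form a connected hypergraph and are triggered independently and uniformly. We give a self-contained proof in a few lines: the expected saving of one step is a squared norm of the error, and the savings add up to at most the initial excess cost. The proof needs no invariance principle, eigenvalue estimate, martingale theorem or Borel–Cantelli lemma. Under the same assumptions, we then recover their bound on the mean-square rate of convergence and their exact characterization of that rate by standard arguments.

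## 1 Introduction

Many distributed optimization algorithms repeatedly pick a small group of variables at random and optimize over it. Bolognani and Zampieri [2] proposed such an algorithm for reactive power compensation in a microgrid, and developed it further in [3]. Their convergence theorem [2, Theorem 5] states that connected clusters, triggered independently and uniformly, drive a feasible state to the optimum almost surely. They prove it by characterizing the common fixed points of the updates and applying an invariance principle for set-valued maps [4].

Three other routes to this kind of result are available.

- One can first prove a rate. Hu, Xu and Zikatanov [7, Theorems 2 and 3, Remark 1] compute the expected decrease in one step, bound it through an eigenvalue, and iterate to obtain geometric decay. They conclude with Markov's inequality and the Borel–Cantelli lemma. This is the closest and simplest earlier proof that we know.
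- One can apply a supermartingale convergence theorem and then identify the limit, as in [11].
- One can invoke the theorem of Amemiya and Andô [1] on arbitrary products of projections. That theorem is stronger than the one at hand and contains its difficulty.

In this work we keep only the first step of the first route. The expected decrease is itself a squared norm of the error, so it need not be compared with the cost. Summing it over time finishes the proof. Summing expected decreases is a classical device of stochastic Lyapunov theory [9, 12], and remains in use for general randomized algorithms [15]. We claim neither the device nor the theorem as new. Our contribution is the reduction of the whole proof to that one step.

Sections 2 and 3 fix the problem and the algorithm, and Section 4 proves the convergence theorem. Section 5 derives the rate results [2, Proposition 6, Theorems 10 and 12]. The proofs there are shorter than those of [2], but we do not claim that they improve on the standard ones in the literature on randomized projections. Section 6 concludes. No result from the references is used in any proof.

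## 2 Problem description

Let $q\in\mathbb R^N$, $N\ge2$, collect the reactive powers injected by the compensators. In the model of [2], minimizing the losses amounts to

$$
\min_q\ \tfrac12 q^TMq+m^Tq\qquad\text{subject to}\quad \mathbf 1^Tq=c,
$$

where $M$ is symmetric and positive definite. We need no other property of the grid.

At the optimum $q^*$, the gradient $Mq^*+m$ is a multiple of $\mathbf 1$. Hence a feasible state $q$ has error $x=q-q^*$ in the subspace

$$
\mathcal X:=\ker\mathbf 1^T,
$$

and its cost exceeds the optimal cost by

$$
V(x):=\tfrac12x^TMx .
$$

## 3 Optimization problem decomposition

The agents are covered by clusters $\mathcal C_1,\dots,\mathcal C_\ell\subseteq\{1,\dots,N\}$, which are the edges of a hypergraph $\mathcal H$. The moves available to cluster $i$ form the subspace

$$
\mathcal S_i:=\{y\in\mathcal X:\ y_j=0\ \text{ for all } j\notin\mathcal C_i\}.
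$$

When triggered, the cluster replaces $x$ by the minimizer $F_ix$ of $V$ on $x+\mathcal S_i$. By strict convexity, this is the unique point satisfying

$$
F_ix-x\in\mathcal S_i,\qquad y^TMF_ix=0\quad\text{for all }y\in\mathcal S_i. \tag{1}
$$

These conditions are linear, so $F_i$ is a linear map, and it sends $\mathcal X$ into itself. It is the matrix $F_i$ of [2, equation (8)]. Starting from a given $x(0)$, the algorithm is

$$
x(t+1)=F_{\sigma(t)}x(t). \tag{2}
$$

We work under the two hypotheses of [2].

**Assumption 1.** *The symbols $\sigma(t)$ are independent and uniformly distributed in $\{1,\dots,\ell\}$.*

**Assumption 2.** $\mathcal S_1+\dots+\mathcal S_\ell=\mathcal X$.

In [2], Assumption 2 is written $\operatorname{Im}[\Omega_1\dots\Omega_\ell]=\ker\mathbf 1^T$, where $\operatorname{Im}\Omega_i=\mathcal S_i$. It holds exactly when $\mathcal H$ is connected. Indeed, a vector $u$ satisfies $u^Ty=0$ for all $y\in\mathcal S_i$ if and only if it is constant on $\mathcal C_i$. So the assumption says that every vector which is constant on each cluster is a multiple of $\mathbf 1$.

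## 4 Convergence results

Write $v(t):=\mathbb E[V(x(t))]$, and let

$$
D(x):=V(x)-\frac1\ell\sum_{i=1}^{\ell}V(F_ix)
$$

be the expected saving of one step from $x$. Since the maps $F_i$ are linear, $D$ is a quadratic form.

**Theorem 3.** *Consider the system (2) under Assumptions 1 and 2. For every $x(0)\in\mathcal X$, we have $x(t)\to0$ almost surely.*

*Proof.* Let $x\in\mathcal X$ be nonzero. Since $x^TMx>0$ and the $\mathcal S_i$ span $\mathcal X$, some $\mathcal S_i$ contains a vector $y$ with $y^TMx\neq0$. That cluster strictly lowers $V$, and no cluster raises it, so $D(x)>0$. Thus $\sqrt D$ is a norm on $\mathcal X$.

Since $\sigma(t)$ is uniform and independent of $x(t)$, we have $\mathbb E[D(x(t))]=v(t)-v(t+1)$. Summing these nonnegative terms gives

$$
\mathbb E\Big[\sum_{t\ge0}D(x(t))\Big]\le v(0)<\infty .
$$

The series is therefore finite almost surely, and then its terms tend to zero. Hence $x(t)\to0$. □

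Two comments show that nothing has been lost in the statement.

First, Theorem 5 of [2] is printed with "$x(0)\in\mathbb R^N$". This is a slip: $\mathbf 1^Tx(t)$ is conserved, so convergence to zero requires $x(0)\in\mathcal X$, which is the feasibility condition imposed in [2, equation (6)]. Theorem 3 also determines the limit from any other initial state. Put

$$
w:=\frac{M^{-1}\mathbf 1}{\mathbf 1^TM^{-1}\mathbf 1},\qquad a:=\mathbf 1^Tx(0).
$$

We have $y^TMw=0$ for all $y\in\mathcal X$, so $F_iw=w$ by (1). Then $x(t)-aw$ is a trajectory of (2) in $\mathcal X$, and $x(t)\to aw$ almost surely.

Second, Assumption 2 is necessary. If it fails, some nonzero $x\in\mathcal X$ satisfies $y^TMx=0$ for all $y\in\mathcal S_1+\dots+\mathcal S_\ell$. By (1), no cluster moves this point.

## 5 Rate of convergence

As in [2], define

$$
R:=\sup_{x(0)\in\mathcal X}\ \limsup_{t\to\infty}v(t)^{1/t},\qquad
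\bar F:=\frac1\ell\sum_{i=1}^\ell F_i,
$$

and let $\beta$ be the largest modulus of an eigenvalue of $\bar F$ different from $1$.

Throughout this section, $\mathbb R^N$ carries the inner product $\langle x,y\rangle=x^TMy$. Condition (1) then says that $F_i$ is the orthogonal projection onto $\mathcal S_i^\perp$. The decomposition $\mathbb R^N=\mathcal X\oplus\operatorname{span}w$ is orthogonal, and every $F_i$ preserves $\mathcal X$ and fixes $w$.

The bound $R\le\beta$ now follows by comparing $D$ with $V$. This is the argument of Strohmer and Vershynin [13], also used in [5, 6, 8], and for separable costs with a conservation constraint in [10].

**Theorem 4.** *Under Assumptions 1 and 2, we have $\beta<1$ and $v(t)\le\beta^tv(0)$ for every $x(0)\in\mathcal X$ and $t\geq 1$. In particular, $R\le\beta<1$.*

*Proof.* As an average of orthogonal projections, $\bar F$ is self-adjoint and satisfies

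$$
\tfrac12\langle x,\bar Fx\rangle=\frac1\ell\sum_{i=1}^\ell V(F_ix)=V(x)-D(x).
$$

Since $D$ is positive definite on $\mathcal X$, the eigenvalues of $\bar F|_{\mathcal X}$ lie in $[0,1)$. The only other eigenvalue of $\bar F$ is $1$, with eigenvector $w$. So $\beta$ is the largest eigenvalue of $\bar F|_{\mathcal X}$, and

$$
v(t+1)=\tfrac12\mathbb E\langle x(t),\bar Fx(t)\rangle\le\beta\,v(t).\qquad\square
$$

The exact rate is obtained by lifting the dynamics to second moments, as in [2] and, for the Kaczmarz method, in [14]. Let

$$
\mathbf F:=\frac1\ell\sum_{i=1}^\ell F_i^T\otimes F_i^T .
$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, and count eigenvalues with multiplicity. The eigenvalues of $\mathbf F$ consist of one copy of $1$, two copies of each eigenvalue of $\bar F$ different from $1$, and $(N-1)^2$ further nonnegative numbers. The largest of these further numbers is $R$.*

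*Proof.* The matrix $\mathbf F$ has the same eigenvalues as $\mathbf F^T=\frac1\ell\sum_iF_i\otimes F_i$. The latter fixes $w\otimes w$, and acts as $\bar F|_{\mathcal X}$ on each of $\mathcal X\otimes w$ and $w\otimes\mathcal X$. Let $K$ be its restriction to the remaining block $\mathcal X\otimes\mathcal X$. For the product inner product, $K$ is an average of orthogonal projections. Its eigenvalues are therefore nonnegative, and the largest one, $\rho$, satisfies $\|K^t\|=\rho^t$. It remains to show that $R=\rho$.

Let $W_t$ be the restriction of $F_{\sigma(t-1)}\cdots F_{\sigma(0)}$ to $\mathcal X$. By independence, $K^t=\mathbb E[W_t\otimes W_t]$. Take an orthonormal basis $b_1,\dots,b_{N-1}$ of $\mathcal X$ and put $g=\sum_jb_j\otimes b_j$, so that $\langle g,x\otimes x\rangle=\|x\|^2$ on $\mathcal X$. Then

$$
2v(t)=\big\langle g,\,K^t\big(x(0)\otimes x(0)\big)\big\rangle\le\|g\|\,\|x(0)\|^2\rho^t,
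$$

which gives $R\le\rho$. Conversely,

$$
\rho^t=\|K^t\|\le\mathbb E\|W_t\|^2\le\sum_{j=1}^{N-1}\mathbb E\|W_tb_j\|^2 .
$$

The $j$-th summand is $2v(t)$ for the initial state $b_j$. Taking $t$-th roots and letting $t\to\infty$ gives $\rho\le R$. □

## 6 Conclusion

For a positive definite quadratic cost, connected clusters and independent uniform triggering, almost sure convergence from a feasible state rests on two facts. Every nonoptimal state can be improved by some cluster, and the total saving cannot exceed the initial excess cost. Because the expected saving is a quadratic form, these facts give the theorem directly. Spectral arguments are needed only to quantify the speed of convergence.
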